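# LTS without intercept – data with $n^pe^{c\sqrt{\ln n}}$ exact estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct regression data with $n$ observations, a fixed number $p$ of coefficients and no intercept for which the objective function of the Least Trimmed Squares (LTS) has at least $n^pe^{c\sqrt{\ln n}}$ isolated global minima. Here a fixed positive proportion of the data is trimmed and $n$ is large. Hence no algorithm that visits all optimal subsets, as Klouda's BSA does, runs in time $n^p(\ln n)^{O(1)}$. Under the assumptions of BSA and a rank condition, the largest number of LTS estimates is $n^{p+o(1)}$ if, and only if, the same holds for halving hyperplanes in $\mathbb R^{p+1}$.

## 1 Introduction

In linear regression we are given observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, where $i\in\hat n=\{1,\dots,n\}$. A vector of coefficients $\beta\in\mathbb R^p$ is judged by its residuals $r_i(\beta)=y_i-x_i^T\beta$. The ordinary least squares (OLS) estimate uses all of them, so one bad observation can ruin it. Rousseeuw [2] proposed to minimize instead
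$$F(\beta)=\sum_{i=1}^h r_{(i)}^2(\beta),$$
where $r^2_{(1)}\le\dots\le r^2_{(n)}$ are the ordered squared residuals. We call every global minimizer of $F$ an *LTS estimate*. Throughout, $p\ge1$ is fixed, $p\le h<n$, and
$$k=\min\{h,n-h\}.$$

### 1.1 Algorithms

The usual heuristics search for an $h$-element subset satisfying a necessary condition of optimality [3, 4, 5]. The *weak* condition says that the subset has the $h$ smallest squared residuals at its own OLS estimate. The *strong* condition says that no exchange of one observation lowers its residual sum of squares.

Hössjer [6] gave an exact algorithm for simple regression with intercept. Mount et al. [7] gave exact algorithms and conditional hardness results in fixed dimension. Klouda [1] split the domain of $F$ into $m$ regions on which $F$ is quadratic and stated the bound
$$m\le\binom n{p+1}2^p. \tag{1}$$
His Borders Scanning Algorithm (BSA) computes an OLS estimate for every region, and so it meets every local minimum.

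One may hope to lower (1) to $O(n^p)$, at least after discarding the regions that contain no minimum. Hössjer's algorithm, for which $p=2$, needs only $O(n^2)$ subsets. The penalized version of LTS has $O(n^p)$ regions [9]. For nondegenerate data, the least median of squares has $\binom{p+\lfloor (n-1)/2\rfloor}{p}=O(n^p)$ local minima [8]. This leads to the following question.

**Problem 1.** *Under the assumptions of [1], how many regions, local minima and global minima can $F$ have?*

We show that, for $k$ proportional to $n$, even the number of global minima is not $O(n^p)$. For all $n,h$ with $k$ large, there are integer data without intercept having at least $k^pe^{c\sqrt{\ln k}}$ LTS estimates, where $c=c(p)>0$. All nearby data have at least that many local minima satisfying the strong condition. We know of no earlier lower bound beyond the order $n^p$ for local or global minima.

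Regions correspond, by a standard duality, to cells of a level in an arrangement of hyperplanes. Tóth [10] constructed levels with many cells. This alone says nothing about minima, since a region need not contain the minimizer of its own quadratic function. Moreover, we need far more exact ties than the data have parameters. Our contribution is a construction which turns the vertices of an arbitrary level into such ties.

We first study the objective function and obtain an upper bound. Then we explain the source of the ties, for $p=1$ and in general. The last section describes the data and proves the main theorems.

## 2 Objective function

### 2.1 Subsets, regions and local minima

For an $h$-element subset $w\subset\hat n$ put
$$F_w(\beta)=\sum_{i\in w}r_i^2(\beta),\qquad J(w)=\min_\beta F_w(\beta).$$
Then $F=\min_wF_w$. A subset is *optimal* if it minimizes $J$. The subset with $F_w(\beta)=F(\beta)$ is unique exactly on the open set
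$$\mathcal U=\{\beta\mid r^2_{(h)}(\beta)<r^2_{(h+1)}(\beta)\}.$$
The *regions* are the connected components of $\mathcal U$, and $m$ is their number. On each region this subset is constant.

The following conditions are Assumptions 1–3 of [1] and the condition called $h$-full rank there.

**Assumption 1.** *$x_i\ne0$ and $x_i\ne\pm x_j$ for all $i\neq j$.*

**Assumption 2.** *$\min F>0$.*

**Assumption 3.** *For every choice of signs, the vectors $x_1\pm x_2,\dots,x_1\pm x_n$ span $\mathbb R^p$.*

**Assumption 4.** *Any $h$ of the vectors $x_i$ span $\mathbb R^p$.*

Note that Assumption 3 excludes an intercept.

**Definition 1.** *Data are* regular *if they satisfy Assumptions 1–4. We denote by $G_p(n,h)$ the largest number of LTS estimates of regular data, and by $M_p(n,h)$ the largest number of regions.*

For regular data, every local minimizer of $F$ is the OLS estimate of the subset belonging to some region [1, Theorem 8]. So there are at most $m$ local minima, and
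$$G_p(n,h)\le M_p(n,h). \tag{2}$$

### 2.2 Vertices of a level

**Definition 2.** *Let $f_1,\dots,f_\nu$ be affine functions on $\mathbb R^p$. A point $b$ is an $\ell$-vertex if $\hat\nu$ can be partitioned into sets $A_b^-,A_b,A_b^+$, with $\#A_b^-=\ell$ and $\#A_b=p+1$, so that*

1. *$b$ is the only point at which all $f_a$, $a\in A_b$, are equal;*
2. *at $b$, the functions from $A_b^-$ are strictly below this common value and those from $A_b^+$ are strictly above it.*

*We denote by $K_p(\nu)$ the largest number of $\ell$-vertices, over all $\ell$ and all families of $\nu$ functions.*

A vertex solves a nonsingular linear system and satisfies strict inequalities, so it survives small perturbations of the functions. It is determined by $A_b$, so $K_p(\nu)\le\nu^{p+1}$.

Let us identify the function $y-x^T\beta$ with the point $(x,y)\in\mathbb R^{p+1}$. An $\ell$-vertex becomes a nonvertical hyperplane spanned by $p+1$ of the points, with $\ell$ points below it. Such a hyperplane is *halving* if it has equally many points on both sides.

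Let $H_p(\nu)$ be the largest number of halving hyperplanes of at most $\nu$ points in general position in $\mathbb R^{p+1}$. Then
$$H_p(\nu)\le K_p(\nu)\le H_p(2\nu). \tag{3}$$
For the first inequality, rotate the points so that no halving hyperplane is vertical. For the second, balance the two sides by at most $\nu$ very high or very low points, and perturb.

By (3), the known results on halving hyperplanes read as follows. For some $c=c(p)>0$ and all large $\nu$,
$$K_p(\nu)\ge\nu^pe^{c\sqrt{\ln\nu}}; \tag{4}$$
see Tóth [10] and also [12, Theorems 1 and 2]. Nivasch [11] proved
$$K_1(\nu)=\Omega(\nu\,T(\nu)),\qquad T(\nu)=\frac{e^{\sqrt{\ln4\,\ln\nu}}}{\sqrt{\ln\nu}}. \tag{5}$$
In the other direction, $K_1(\nu)=O(\nu^{4/3})$ [13], $K_2(\nu)=O(\nu^{5/2})$ [14], and $K_p(\nu)=O(\nu^{p+1-1/(p+1)})$ for $p\ge3$ [15, Corollary 1.3]. Recent preprints lower the exponent slightly for $p=2$ [17], and give $K_1(\nu)=O(\nu^{1+\varepsilon})$ for every $\varepsilon>0$ (Gu [16]).

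### 2.3 Number of regions

The next assertion is the usual count of cells in a level.

**Assertion 1.** *For any data, $m\le2^{p+1}K_p(2n)$. In particular, $m=O(n^{p+1-1/(p+1)})$.*

*Proof.* Consider the graphs of the $2n$ functions $\pm r_i$ in $\mathbb R^{p+1}$. A point $(\beta,t)$ satisfies $|r_{(h)}(\beta)|<t<|r_{(h+1)}(\beta)|$ if, and only if, it lies on no graph and exactly $n-h$ graphs pass above it. These points form a union of open convex cells of the arrangement, and this union projects onto $\mathcal U$. Hence $m$ is at most the number of these cells.

Choose one point in each of them. Perturb the functions so that any $p+1$ graphs meet in exactly one point, no $p+2$ graphs meet, and the chosen points keep their sides. The chosen points still lie in different cells, each with $n+h$ graphs below it. Each of these cells now has a vertex.

A cell is determined by one of its vertices together with the set of those graphs through the vertex which pass below the cell. If this set has $i$ elements, the vertex lies over an $(n+h-i)$-vertex. So there are at most $\sum_i\binom{p+1}iK_p(2n)$ cells. *Q.E.D.*

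## 3 Bundles and levers

We specify an observation by its residual, which may be any affine function of $\beta$. For integers $\mu>s\ge1$ define the weights
$$\omega_i=\frac{\mu^2}{(\mu-i)(\mu-i+1)},\qquad i\in\hat s.$$
They satisfy $1<\omega_1<\dots<\omega_s$ and tend to $1$ as $\mu\to\infty$. Their sums telescope:
$$\sum_{i=1}^j\omega_i=\frac{\mu^2}{\mu-j}-\mu=\frac{\mu j}{\mu-j}. \tag{6}$$
The *bundle* of an affine function $u$ consists of the residuals $\sqrt{\omega_1}\,u,\dots,\sqrt{\omega_s}\,u$.

### 3.1 One-dimensional case

Take the bundles of $1+\beta$ and $1-\beta$. Add one observation of high leverage, a *lever*, with residual $\sqrt{2\mu}\,\beta$. Keep the lever, the first $j_1$ members of the first bundle and the first $j_2$ members of the second, where $j_1+j_2=s$. By (6), the sum of squares is
$$\mu^2\left(\frac{(1+\beta)^2}{\mu-j_1}+\frac{(1-\beta)^2}{\mu-j_2}\right)-2\mu .$$
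By the Cauchy–Schwarz inequality its minimum is $4\mu^2/(2\mu-s)-2\mu$, attained at $\beta=(j_2-j_1)/(2\mu-s)$. Thus one lever makes $s+1$ different subsets tie exactly.

**Example 1.** Let $\mu=10$, $s=2$, $n=5$ and $h=3$. The three sums of squares are
$$\tfrac52(1\pm\beta)^2+20\beta^2\qquad\text{and}\qquad\tfrac{20}9(1+\beta^2)+20\beta^2.$$
Each has minimum $20/9$. The other subsets containing the lever use larger weights, and the subsets without it have $J\ge40/13$. So the LTS estimates are $-1/9$, $0$ and $1/9$.

Now take $\nu$ lines with $E$ vertices in one level, and replace each line by a bundle. A lever has a small residual only in a tiny interval, so every vertex can have its own levers. The bundles are shared by many vertices. We can therefore aim at $E(s+1)$ ties with $O(\nu s+E)$ observations. For $s\approx E/\nu$, this is superlinear whenever $E/\nu\to\infty$.

Two ideas here are borrowed. Replacing every line by many close lines, and adding a few lines for every vertex, is the recursive step of Tóth [10] and Nivasch [11]. Weights proportional to $1/(l(l+1))$, and their link to the Cauchy–Schwarz inequality, are familiar from optimal sample allocation and from the method of equal proportions [18].

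### 3.2 Multidimensional case

Write $d=p+1$. The ties come from the following identity.

**Lemma 2.** *Let $\#A=d$, and let $u_a$, $a\in A$, be real numbers with mean $\bar u$. Let $j=(j_a)_{a\in A}$ consist of nonnegative integers with sum $s$. Then*
$$\sum_{a\in A}\sum_{i=1}^{j_a}\omega_iu_a^2=-\mu\sum_{a\in A}(u_a-\bar u)^2+\frac{d\mu s}{d\mu-s}\,\bar u^2+\Delta_j,$$
*where*
$$\Delta_j=\sum_{a\in A}\frac{\mu^2}{\mu-j_a}\left(u_a-\frac{d(\mu-j_a)}{d\mu-s}\,\bar u\right)^2. \tag{7}$$

*Proof.* Expand (7) and use $\sum_a(\mu-j_a)=d\mu-s$. This gives
$$\Delta_j=\sum_a\frac{\mu^2u_a^2}{\mu-j_a}-\frac{d^2\mu^2}{d\mu-s}\,\bar u^2.$$
By (6), the left side of the identity therefore equals
$$\Delta_j+\frac{d^2\mu^2}{d\mu-s}\,\bar u^2-\mu\sum_au_a^2.$$
It remains to substitute $\sum_au_a^2=\sum_a(u_a-\bar u)^2+d\bar u^2$. *Q.E.D.*

The first two terms on the right do not depend on $j$, and the levers will cancel them. For $p>1$ there is a complication. A lever is small along a whole hyperplane, so levers of different vertices can be small at the same point. We limit this by general position.

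Call $g_0,\dots,g_p\in\mathbb R^p$ a *simplex* if
$$\sum_ig_i=0,\qquad\sum_ig_ig_i^T=I. \tag{8}$$
The vertices of a suitably scaled regular simplex centred at the origin have this property. By (8), any $p$ of the vectors are linearly independent.

**Lemma 3.** *Let $V\subset\mathbb R^p$ be finite, and let $S_b$, $b\in V$, be nonsingular $p\times p$ matrices. There are simplices $g_{b,0},\dots,g_{b,p}$ such that the functions*
$$\lambda_{b,i}(\beta)=g_{b,i}^TS_b(\beta-b)$$
*have two properties:*

1. *$\lambda_{b,i}(b')\ne0$ for all distinct $b,b'\in V$ and all $i$;*
2. *at any point outside $V$, at most $p$ of them vanish.*

*Proof.* Apply independent uniformly random orthogonal maps, one for each $b$, to a fixed simplex. Property 1 holds almost surely.

Any $e$ of the functions belonging to $b$, where $1\le e\le p$, vanish together on an affine subspace $\Pi\ni b$. The set $S_b(\Pi-b)$ is a uniformly random linear subspace of dimension $p-e$.

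Let $L$ be a fixed affine subspace not containing $b$. Almost surely, the affine hull of $L\cup\{b\}$ meets $\Pi$ in an affine subspace of dimension $\max\{0,\dim L+1-e\}$. The set $L\cap\Pi$ lies in this subspace and misses its point $b$. So $L\cap\Pi$ is empty or has dimension at most $\dim L-e$.

Now consider any $t$ of the functions, with at most $p$ from each $b$. Use property 1, independence, and induction on the number of points $b$ involved. Almost surely, the common zero set of these functions is empty or has dimension at most $p-t$. In particular, it is empty for $t=p+1$. All $p+1$ functions of a single $b$ vanish together only at $b$. This proves property 2. *Q.E.D.*

### 3.3 Rational coefficients

The residuals of bundles and levers contain square roots. We shall remove them without changing the relevant sums of squares. Call an affine function *almost rational* if it equals $\sqrt\kappa\,\varphi$, where $\kappa>0$ and all coefficients of $\varphi$ are rational.

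**Lemma 4.**

1. *Let $c_0,\dots,c_p$ be linearly independent affine functions such that $\sum_ic_i^2$ has rational coefficients. Then there are almost rational functions, with coefficients arbitrarily close to those of the $c_i$, which have the same sum of squares.*
2. *Let $c$ be almost rational. There are distinct numbers $\gamma_1,\dots,\gamma_4$, arbitrarily close to $1$ and outside any given finite set, such that $\sum_l\gamma_l^2=4$ and every $\gamma_lc$ has rational coefficients.*

*Proof.* 1. Let $C$ be the square matrix whose columns are the coefficient vectors of the $c_i$. The sum of squares is described by the rational positive definite matrix $\Sigma=CC^T$. A square matrix $C'$ satisfies $C'C'^T=\Sigma$ exactly when its columns are orthonormal for the inner product given by $\Sigma^{-1}$. Approximate the columns of $C$ by rational vectors and apply the Gram–Schmidt process for this inner product. The process is continuous and fixes $C$. Only its final normalization introduces square roots, and these are square roots of rationals.

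2. Write $c=\sqrt\kappa\,\varphi$. By Lagrange's four-square theorem, the sphere $t_1^2+\dots+t_4^2=4\kappa$ has a rational point. Stereographic projection from this point shows that rational points are dense on the sphere. Take one near $(\sqrt\kappa,\dots,\sqrt\kappa)$ and off the finitely many forbidden hyperplanes. Put $\gamma_l=t_l/\sqrt\kappa$. *Q.E.D.*

## 4 Data with many LTS estimates

### 4.1 Description of the data

Let $V$ be a set of $E\ge1$ $\ell$-vertices of affine functions $f_1,\dots,f_\nu$. After a small perturbation, we may assume that the $f_a$ are nonconstant and have rational coefficients. Let $s\ge1$, $n$ and $h$ be integers with
$$k=\min\{h,n-h\}\ge4\nu s+4(p+1)E+2p. \tag{9}$$
Put
$$q=(\ell+1)s,\qquad J^*=4q+2,\qquad\eta=\frac1{4q+4},$$
$$n_{\rm in}=h-4q-4d,\qquad n_{\rm out}=n-n_{\rm in}-4\nu s-4dE.$$
Since $q\le\nu s$, condition (9) shows that $n_{\rm in}$ and $n_{\rm out}$ are positive.

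A *block* with residual $c$ means four observations, each with residual $c$. We write $v_i=(i,i^2,\dots,i^p)^T$. All parameters in steps 1–3 below are positive and rational.

**Program 1.** *Construction of the data.*

1. *Anchors.* Take $n_{\rm in}$ observations with residuals $\varepsilon v_i^T\beta$, $i=1,\dots,n_{\rm in}$. Let $P(\beta)$ be the sum of their squares. Choose $\varepsilon$ so small that $P<1/2$ on $V$. Choose a closed ball $\mathbb B$ containing $V$ in its interior, so large that at each point outside $\mathbb B$ at most $p-1$ anchors have $r^2\le J^*$.

2. *Outliers.* Take $n_{\rm out}$ observations with residuals $R(1-\varepsilon'v_i^T\beta)$, $i=1,\dots,n_{\rm out}$. Choose $\varepsilon'$ so small that the brackets exceed $1/2$ on $\mathbb B$. Then choose $R$ so large that:
   - all outliers have $r^2>J^*$ on $\mathbb B$;
   - at each point of $\mathbb R^p$ at most $p$ outliers have $r^2\le J^*$;
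   - their vectors $x_i$ are longer than those of the anchors.

3. *Flattening.* Put $u_a=1+\delta f_a$, with $\delta$ so small that $u_a>0$ and $|u_a^2-1|<\eta$ on $\mathbb B$. For $b\in V$, let $\bar u_b$ be the mean of the functions $u_a$, $a\in A_b$.

4. *Bundles.* Let $\mu$ be a large integer. For each $a\in\hat\nu$ and $i\in\hat s$, take a block with residual $\sqrt{\omega_i}\,u_a$.

5. *Levers.* For each $b\in V$, take $d$ blocks with the residuals $c_{b,0},\dots,c_{b,p}$ given by Lemma 5 below. The sum of the squares of these $d$ functions is
$$\Gamma_b=\frac{J^*-P}4-\frac{\mu s}{\mu-s}\sum_{a\in A_b^-}u_a^2+\mu\sum_{a\in A_b}(u_a-\bar u_b)^2-\frac{d\mu s}{d\mu-s}\,\bar u_b^2. \tag{10}$$

This gives $n$ observations. The ball in step 1 exists because any $p$ of the vectors $v_i$ are linearly independent. In step 2, any $p+1$ of the brackets form a basis of the affine functions. The constant $1$ is then a linear combination of them, so the largest of their absolute values is bounded away from zero on $\mathbb R^p$. Hence a suitable $R$ exists.

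Steps 1–3 do not depend on $\mu$. From now on, all limits are taken as $\mu\to\infty$ with these steps fixed.

The functions $u_a-\bar u_b$, $a\in A_b$, vanish together exactly at $b$. Hence
$$\sum_{a\in A_b}(u_a-\bar u_b)^2=\|S_b(\beta-b)\|^2$$
for a symmetric positive definite matrix $S_b$. Fix the functions $\lambda_{b,i}$ given by Lemma 3 for these matrices.

**Lemma 5.** *For all large $\mu$ there are almost rational functions $c_{b,i}$ with $\sum_ic_{b,i}^2=\Gamma_b$, such that the coefficients of $c_{b,i}/\sqrt\mu$ tend to those of $\lambda_{b,i}$.*

*Proof.* The coefficients of $\Gamma_b-\mu\|S_b(\beta-b)\|^2$ converge. At the point $b$, the limit polynomial has the value
$$D_b=q+\frac12-\frac{P(b)}4-s\sum_{a\in A_b^-}u_a^2(b)-s\,\bar u_b^2(b)>\frac12-\frac18-q\eta>0.$$
For large $\mu$ we can complete the square and write
$$\Gamma_b=\|\tilde S(\beta-z)\|^2+\tilde D.$$
Here $\tilde S$ is symmetric positive definite, $\tilde S/\sqrt\mu\to S_b$, $z=b+O(1/\mu)$ and $\tilde D\to D_b$. In particular, $\tilde D>0$ for large $\mu$. By (8), the functions
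$$g_{b,i}^T\tilde S(\beta-z)+\sqrt{\tilde D/d},\qquad i=0,\dots,p,$$
are linearly independent and their squares add up to $\Gamma_b$. Divided by $\sqrt\mu$, they tend to $\lambda_{b,i}$. The polynomial $\Gamma_b$ has rational coefficients, so we can apply the first part of Lemma 4, changing no coefficient by more than $1$. *Q.E.D.*

### 4.2 Global minima

Let $b\in V$, and let $j=(j_a)_{a\in A_b}$ consist of nonnegative integers with sum $s$. There are $E\binom{s+p}p$ such pairs $(b,j)$. Let the subset $w(b,j)$ consist of

- all anchors and all levers of $b$,
- the whole bundles $a\in A_b^-$,
- the first $j_a$ blocks of each bundle $a\in A_b$.

Its size is $n_{\rm in}+4d+4\ell s+4s=h$. By (6), (10) and Lemma 2,
$$F_{w(b,j)}(\beta)=J^*+4\Delta_{b,j}(\beta), \tag{11}$$
where $\Delta_{b,j}(\beta)$ is the expression (7) for the numbers $u_a(\beta)$, $a\in A_b$.

**Lemma 6.** *For large $\mu$, each $\Delta_{b,j}$ has exactly one zero $\beta_{b,j}$. These points lie in $\mathbb B$ and are pairwise distinct.*

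*Proof.* The zeros are the solutions of
$$u_a(\beta)=\frac{d(\mu-j_a)}{d\mu-s}\,\bar u_b(\beta),\qquad a\in A_b. \tag{12}$$
These equations add up to an identity, so one of them may be dropped. The remaining $p$ equations converge to a system saying that all $u_a$, $a\in A_b$, are equal. That system has the unique solution $b$. Hence, for large $\mu$, (12) has a unique solution $\beta_{b,j}$, and $\beta_{b,j}\to b$.

So the points lie in $\mathbb B$, and those belonging to different $b$ are distinct. For the same $b$, we can recover $j$ from $\beta_{b,j}$ by (12), because $\bar u_b>0$ on $\mathbb B$. *Q.E.D.*

It remains to show that nothing else is as good.

**Assertion 7.** *For large $\mu$, the data of Program 1 satisfy $\min F=J^*$, and the optimal subsets are exactly the $w(b,j)$.*

*Proof.* Choose disjoint closed balls $N_b\subset\mathbb B$, centred at the points $b\in V$ and independent of $\mu$. Take them so small that on $N_b$:

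- $P<1/2$;
- no $\lambda_{b',i}$ with $b'\ne b$ vanishes;
- each $u_a$ with $a\in A_b$ is strictly above the functions from $A_b^-$ and strictly below those from $A_b^+$.

Call an observation *small* at $\beta$ if its squared residual is at most $1-\eta$. On $\mathbb B$, no outlier and no member of a bundle is small.

Suppose that $F(\beta)\le J^*$. We locate $\beta$ in three steps. In each of them, the required size of $\mu$ does not depend on $\beta$.

*First, $\beta\in\mathbb B$.* Outside $\mathbb B$, at most $4\nu s+4dE+(p-1)+p$ observations have $r^2\le J^*$. This number is less than $h$ by (9), so $F>J^*$ there.

*Second, at least $d$ lever blocks are small at $\beta$.* Otherwise at most $n_{\rm in}+4p=h-(4q+4)$ observations are small. Then
$$F(\beta)>(4q+4)(1-\eta)=4q+3>J^*.$$

*Third, $\beta\in N_b$ for some $b$.* Remove the interiors of the balls $N_b$ from $\mathbb B$. On the remaining compact set, the $d$-th smallest of all the numbers $|\lambda_{b,i}|$ is continuous, and it is positive by Lemma 3. So it is bounded away from zero there. Since $c_{b,i}/\sqrt\mu\to\lambda_{b,i}$ uniformly on $\mathbb B$, for large $\mu$ at most $p$ lever blocks are small at any point of this set. The second step now gives the claim.

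For large $\mu$, the levers of all other vertices have $r^2>J^*$ on $N_b$. So all $d$ lever blocks of $b$ are small at $\beta$. The anchors are small too, because $P<1/2$. Since $\omega_i\to1$ and $N_b$ is compact, the observations fall into four groups, each with strictly smaller squared residuals at $\beta$ than the later ones:

1. the anchors and the levers of $b$;
2. the bundles from $A_b^-$;
3. the bundles from $A_b$;
4. all other observations.

The first two groups contain $h-4s$ observations. So the $h$ smallest squared residuals are obtained by adding $s$ smallest blocks out of the $ds$ blocks of the third group. The weights increase strictly, so any such choice takes an initial segment of every bundle. Thus $F(\beta)=F_{w(b,j)}(\beta)$ for some $j$. By (11) and Lemma 6, we get $F(\beta)=J^*$ and $\beta=\beta_{b,j}$.

The $s$-th and $(s+1)$-th smallest blocks of the third group cannot tie. A tie would give a second choice $j'\ne j$ with $\beta_{b,j'}=\beta=\beta_{b,j}$, contrary to Lemma 6. Hence $\beta\in\mathcal U$, and $w(b,j)$ is the only subset with $F_w(\beta)\le J^*$.

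We have shown that $F_w(\beta)\le J^*$ is possible only for the subsets $w(b,j)$. By (11) and Lemma 6, each of them has $J=J^*$. *Q.E.D.*

### 4.3 Verification of the assumptions and the main theorems

**Theorem 8.** *Let $\nu,s,E$ be positive integers with $E\le K_p(\nu)$, and let $n,h$ satisfy (9). Then there are regular integer data with $n$ observations which have exactly*
$$E\binom{s+p}p$$
*LTS estimates. All of these lie in $\mathcal U$.*

*Proof.* Take the data of Program 1 with $\mu$ large. By (9), any $h$ observations include at least $2p$ anchors or outliers, and hence $p$ of one kind. Their vectors $x_i$ are linearly independent, which proves Assumption 4. In particular, every $J(w)$ depends continuously on the data.

The residual $c$ of every block is almost rational and nonconstant. Using the second part of Lemma 4, replace its four copies by $\gamma_1c,\dots,\gamma_4c$. Do this block after block, so that all $n$ norms $\|x_i\|$ become distinct. They are also positive, so Assumption 1 holds.

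Each $w(b,j)$ contains a block either entirely or not at all, so the functions $F_{w(b,j)}$ do not change. If all $\gamma_l$ are close enough to $1$, every other subset keeps $J(w)>J^*$. Thus the optimal subsets are still exactly the $w(b,j)$, and the LTS estimates are exactly the points $\beta_{b,j}$. Assumption 2 holds because $J^*>0$.

A subset attaining $F$ at $\beta_{b,j}$ is optimal and has its minimum there. By Lemma 6 it equals $w(b,j)$. Hence $\beta_{b,j}\in\mathcal U$.

If Assumption 3 failed, there would be $z\ne0$ for which all the numbers $|x_i^Tz|$ are equal. Two vectors $x_i$ from one block are different positive multiples of one vector, so this common value would be zero. That contradicts Assumption 4.

The data are now rational. Multiplying all of them by a common denominator changes neither the estimates nor the assumptions. *Q.E.D.*

**Theorem 9.** *Let $k=\min\{h,n-h\}$ be large enough in terms of $p$, and put $\nu=\lfloor k^{1/(p+2)}\rfloor$. Then*
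$$\frac{k^p}{8^p\,p!}\cdot\frac{K_p(\nu)}{\nu^p}\;\le\;G_p(n,h)\;\le\;M_p(n,h)\;\le\;2^{p+1}K_p(2n). \tag{13}$$
*In particular, for some $c=c(p)>0$,*
$$G_p(n,h)\ge k^pe^{c\sqrt{\ln k}}. \tag{14}$$
*For $p=1$, moreover,*
$$G_1(n,h)=\Omega\!\left(\frac{k\,e^{\sqrt{\ln4\,\ln k}}}{\sqrt{\ln k}}\right). \tag{15}$$
*All these lower bounds are achieved by integer data.*

*Proof.* Take $E=K_p(\nu)$ and $s=\lfloor k/(8\nu)\rfloor$. Since $E\le\nu^{p+1}=o(k)$, condition (9) holds for large $k$. Theorem 8 and the inequality $\binom{s+p}p\ge(s+1)^p/p!$ give the first inequality of (13). The other two are (2) and Assertion 1. Then (14) follows from (4).

For (15), take instead $\nu=\lfloor k/T(k)\rfloor$. Then $\sqrt{\ln k}-\sqrt{\ln\nu}=O(1)$, so $T(\nu)=\Theta(T(k))$. By (5), $K_1(\nu)=\Omega(k)$. Put
$$E=\min\{K_1(\nu),\lfloor k/20\rfloor\},\qquad s=\lfloor k/(8\nu)\rfloor.$$
Condition (9) holds for large $k$, and Theorem 8 gives $E(s+1)=\Omega(k\,T(k))$ estimates. *Q.E.D.*

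**Corollary 10.** *Fix $p\ge1$ and $0<\alpha<1$, and let $h=\lceil\alpha n\rceil$. The following statements are equivalent:*

1. *the largest number of halving hyperplanes in $\mathbb R^{p+1}$ satisfies $H_p(n)=n^{p+o(1)}$;*
2. *$M_p(n,h)=n^{p+o(1)}$;*
3. *$G_p(n,h)=n^{p+o(1)}$.*

*Proof.* By (3), we may replace $H_p$ by $K_p$. The lower bounds hold by (4) and (14). By (13), statement 1 implies 2, and 2 implies 3.

As $n$ grows, $k$ runs through all large integers, and so does $\nu=\lfloor k^{1/(p+2)}\rfloor$. If statement 3 holds, then (13) gives $K_p(\nu)/\nu^p\le n^{o(1)}=\nu^{o(1)}$. This is statement 1. *Q.E.D.*

For $p=1$, statement 1 follows from Gu's preprint [16]. Combined with that result, Theorem 9 settles the exponent for regression through the origin with a fixed trimming proportion. The largest numbers of regions, of local minima and of LTS estimates are all $n^{1+o(1)}$, and none of them is bounded by $n(\ln n)^{O(1)}$.

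### 4.4 Perturbation of the data

Exact ties disappear under a generic perturbation, but the minima persist as local ones.

**Corollary 11.** *Consider the data constructed in Theorem 8.*

1. *For all sufficiently close data, the OLS estimates of the $E\binom{s+p}p$ subsets $w(b,j)$ are distinct strict local minimizers of $F$. Every exchange of one observation strictly increases $J(w(b,j))$.*
2. *Each $w(b,j)$ is the only optimal subset for some arbitrarily close data.*

*Proof.* We may ignore the final multiplication by a common denominator.

1. By Assumption 4, the values $J(w)$ and the OLS estimates are continuous in the data. The points $\beta_{b,j}$ are distinct and lie in $\mathcal U$. So for close data the OLS estimates stay distinct, and $F=F_{w(b,j)}$ near the corresponding one. This function is strictly convex, which gives a strict local minimum.

   Two different subsets $w(b,j)$ differ in whole blocks. So one exchange always leads to a subset that is not of this form. Such a subset has a strictly larger value of $J$, and this persists for close data.

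2. Multiply the observations of $w=w(b,j)$ by a number $\gamma<1$ close to $1$. Then $J(w)$ becomes $\gamma^2J^*$. For $w'\ne w$, the new sum of squares is
$$\gamma^2F_{w'}+(1-\gamma^2)\sum_{i\in w'\setminus w}r_i^2\;\ge\;\gamma^2J^*.$$
Equality requires that $w'=w(b',j')$, that $\beta=\beta_{b',j'}$, and that the last sum vanishes. If $b'\ne b$, this sum is at least $4\Gamma_{b'}$, which is positive by the proof of Lemma 5. If $b'=b$, it includes a block of a bundle, whose residuals do not vanish on $\mathbb B$. So equality is impossible, and $w$ is the only optimal subset. *Q.E.D.*

## Conclusion

For a fixed trimming proportion, the bound (1) can be lowered by a power of $n$, but not below $n^pe^{c\sqrt{\ln n}}$. This remains true if we count only the subsets that pass some necessary condition of optimality, because on our data that many subsets are optimal. Whether the exponent of any such count is $p$ is equivalent to the same question for halving hyperplanes.

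The lower bound applies to algorithms that list all regions, all local minima or all LTS estimates. It does not bound the time needed to find a single estimate by other means. Our data contain points of very high leverage, and we claim nothing about typical samples.

The absence of an intercept is essential for $p\le2$, since with an intercept there are then only $O(n^p)$ candidate subsets (see [6]). For $p\ge3$, our construction does not cover models with an intercept.

## References

[1] K. Klouda, BSA – exact algorithm computing LTS estimate, arXiv:1001.1297 (2010).

[2] P. J. Rousseeuw, Least median of squares regression, *J. Amer. Statist. Assoc.* 79 (1984), 871–880.

[3] D. M. Hawkins, The feasible solution algorithm for least trimmed squares regression, *Comput. Statist. Data Anal.* 17 (1994), 185–196.

[4] D. M. Hawkins, D. J. Olive, Improved feasible solution algorithms for high breakdown estimation, *Comput. Statist. Data Anal.* 30 (1999), 1–11.

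[5] P. J. Rousseeuw, K. Van Driessen, Computing LTS regression for large data sets, *Data Min. Knowl. Discov.* 12 (2006), 29–45.

[6] O. Hössjer, Exact computation of the least trimmed squares estimate in simple linear regression, *Comput. Statist. Data Anal.* 19 (1995), 265–282.

[7] D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, A. Y. Wu, On the least trimmed squares estimator, *Algorithmica* 69 (2014), 148–183.

[8] N. Krivulin, An analysis of the least median of squares regression problem, *COMPSTAT 1992*, vol. 1, 471–476; arXiv:1210.4963.

[9] X. Meng, A. Gómez, R. Mazumder, Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements, arXiv:2604.11584.

[10] G. Tóth, Point sets with many $k$-sets, *Discrete Comput. Geom.* 26 (2001), 187–194.

[11] G. Nivasch, An improved, simple construction of many halving edges, *Contemp. Math.* 453 (2008), 299–305.

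[12] I. Kovács, G. Tóth, Dense point sets with many halving lines, arXiv:1704.00229.

[13] T. K. Dey, Improved bounds for planar $k$-sets and related problems, *Discrete Comput. Geom.* 19 (1998), 373–382.

[14] M. Sharir, S. Smorodinsky, G. Tardos, An improved bound for $k$-sets in three dimensions, *Discrete Comput. Geom.* 26 (2001), 195–204.

[15] Y. Cao, H. Qi, H. Wang, The sharp exponent in the second selection lemma, arXiv:2612.38618.

[16] Gu, Almost-linear upper bounds for halving lines and planar $k$-sets, preprint (2026), Theorem 1.3; quoted from [17, Section 1.1].

[17] Y. Cao, H. Qi, H. Wang, An $O(nk^{3/2-\varepsilon})$ bound for $k$-sets in three dimensions, arXiv:2612.48367.

[18] T. Wright, The equivalence of Neyman optimum allocation for sampling and equal proportions for apportioning the U.S. House of Representatives, *Amer. Statist.* 66 (2012), 217–224.
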